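# SUFFICIENT INFORMATION FOR INFERENCE WHEN ASSESSMENTS DO NOT FOLLOW THE ARCS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The numbers available to the builder of a probabilistic model are often not the ones that its influence diagram asks for. The diagram may call for the probability of a symptom given a disease, while the records give the probability of the disease given several symptoms. Different experts may condition the same variables in different orders, so that their assessments form cycles. Before computing anything, one would like to know whether such information determines the answer.

Shachter [1985] treated the case in which each assessment is one of the diagram's own tables. His theorem on sufficient information finds, from the graph alone, the set $N_\pi(J,K)$ of tables needed to obtain $P\{f(x_J)\mid x_K\}$. With other kinds of assessment there is no longer a single required set. The answer can be determined even though most of the tables in $N_\pi(J,K)$ are not.

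This paper extends that theorem, for positive distributions, to two much larger classes of assessments. For each class we give a condition that is necessary and sufficient, applies to every acyclic graph and every query, and can be checked in polynomial time.

- *Direct* assessments are the conditional distributions that can be formed from the tables without summing out an unmentioned variable. They include the tables themselves, diagnostic probabilities, and the distribution of a variable given all the others. The condition is a small linear system at each node.
- *Local* assessments are arbitrary conditional distributions on cliques whose arcs can be reoriented without changing the model. They include any mixture of tables from equivalent diagrams. The condition is obtained by repeatedly contracting cycles among the assessments.

In a complete graph every assessment is local. The second result therefore characterizes the lists of conditional and marginal distributions that determine a positive joint distribution, or any given conditional of it.

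For the diagram's own tables, exact and linear-time tests are due to Geiger, Verma and Pearl [1990] and Shachter [1998]. Brook [1964] and Besag [1974] showed that full conditionals determine a positive distribution. Stationary distributions have been used to recover marginals from cycles of conditionals; see Arnold and Press [1989] and Kuo and Wang [2023]. Gelman and Speed [1993] asked which lists determine a positive joint distribution. The characterization they proposed was later found to be in error (Gelman and Speed [1999]), and we know of no correct one in the literature.

In causal inference, Kivva, Etesami and Kiyavash [2023] have a complete method for conditional queries, but its inputs are whole observational or experimental distributions. Lee and Bareinboim [2020, 2021] give sufficient conditions for partially observed inputs. The search of Tikka, Hyttinen and Karvanen [2021] accepts arbitrary conditional inputs and is sound. However, the calculus it searches is incomplete in general (Kivva, Novik and Kiyavash [2026]), so its failure does not show that information is missing. When either of our tests fails, we construct two models that agree on all the assessments and disagree on the query.

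Section 2 fixes notation, and Section 3 defines the problem and the two classes. Section 4 transforms the graph and the query, and Section 5 gives procedures for combining assessments. The main theorems, in Section 6, show that these procedures miss nothing. Section 7 discusses the scope of the results.

## 2. BASIC FRAMEWORK

Let $G$ be an acyclic directed graph on a finite set $N$. Node $i$ has a variable $x_i$ with a finite sample space, direct predecessors $C(i)$, and direct successors $C^{-1}(i)$. A *model* on $G$ is a strictly positive distribution

$$P\{x_N\}=\prod_{i\in N}\pi_i(x_i\mid x_{C(i)}),$$

whose factors are conditional distributions, called *tables*. We write

$$F(i)=\{i\}\cup C(i),\qquad D(a)=\{a\}\cup C^{-1}(a).$$

The *family* $F(i)$ indexes the variables in $\pi_i$, while $D(a)$ indexes the tables that mention $x_a$.

Let $W(S)$ be the set of nodes having a directed path, possibly trivial, to $S$. The set $S$ is *ancestral* if $W(S)=S$. In that case $P\{x_S\}=\prod_{i\in S}\pi_i$.

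Two graphs are *equivalent* if they have the same models for every choice of sample spaces. By a theorem of Verma and Pearl [1990], this holds exactly when they have the same adjacencies and the same configurations $a\to i\leftarrow b$ with $a$ and $b$ nonadjacent.

A *grouping* of $G$ is an ordered partition of $N$ into groups $\tau$ with two properties.

1. All nodes of $\tau$ have the same set $\partial\tau$ of direct predecessors outside $\tau$, and these lie in earlier groups.
2. For each $i\in\tau$, the set $\Gamma(i)=F(i)\cap\tau$ is a clique.

A *clique* here is any set of pairwise adjacent nodes, including the empty set. Every graph has the grouping into single nodes. A complete graph or a rooted tree can be taken as one group. In general, the connected components formed by the arcs whose direction varies among equivalent graphs give a grouping of all those graphs at once (Andersson, Madigan and Perlman [1997]). Our results hold for any grouping.

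We have $P\{x_\tau\mid x_{\partial\tau}\}=\prod_{i\in\tau}\pi_i$. Each nonempty clique of $\tau$ lies in $\Gamma(k)$, where $k$ is its last node. The following standard fact lets us specify a group by its clique distributions.

**Proposition. Clique Distributions.**
Fix $x_{\partial\tau}$. Let $p_i$, $i\in\tau$, be positive distributions of $x_{\Gamma(i)}$ that agree on their overlaps. If $\pi_i=p_i(x_i\mid x_{\Gamma(i)\setminus\{i\}})$ for all $i\in\tau$, then $P\{x_{\Gamma(i)}\mid x_{\partial\tau}\}=p_i$ for all $i\in\tau$.

*Proof:*
Use induction in the order of the arcs. The clique $\Gamma(i)\setminus\{i\}$ is empty or lies in $\Gamma(k)$ for an earlier $k$. Its distribution is therefore the corresponding marginal of $p_i$. Multiplying by $\pi_i$ gives $p_i$. □

## 3. PROBABILISTIC INFERENCE FROM ASSESSMENTS

An *assessment* is an expression $P\{x_A\mid x_B\}$, with $A$ nonempty and disjoint from $B$. The *query* $P\{x_J\mid x_K\}$ has the same form. Knowing it is the same as knowing $P\{f(x_J)\mid x_K\}$ for every $f$.

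A list of assessments *determines* the query if, for every choice of finite sample spaces, any two models on $G$ that agree on the list also agree on the query. As in Shachter's theorem, this property depends only on the graph and the index sets.

Call two nodes *linked* if they lie in a common family $F(i)$ with $i\in W(J\cup K)$. Let $R(J,K)$ consist of $J$ and the nodes joined to it by a chain of links that avoids $K$. This is Shachter's set of nodes to be removed, and his set of required tables is

$$N_\pi(J,K)=\bigcup_{a\in R(J,K)}D(a)\cap W(J\cup K).\tag{1}$$

**Proposition. Ratio Test.**
Let $S=W(A\cup B)$ and $R=R(A,B)$. In every model,
$$P\{x_R\mid x_B\}=P\{x_R\mid x_{S\setminus R}\}.$$
Two models $P$ and $Q$ agree on this distribution if and only if $Q\{x_S\}/P\{x_S\}$ does not depend on $x_R$.

*Proof:*
In $\prod_{i\in S}\pi_i$, a factor that mentions a variable of $R$ mentions only variables of $R\cup B$. This gives the first claim. The ratio $Q\{x_S\}/P\{x_S\}$ is the ratio of the two conditional distributions, multiplied by a function of $x_{S\setminus R}$. Both conditionals sum to one, so their ratio is free of $x_R$ exactly when they are equal. □

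An assessment $P\{x_A\mid x_B\}$ is **direct** in $G$ if $R(A,B)=A$. Every table is direct, and so is every assessment for which $A\cup B$ is ancestral.

Given a grouping, an assessment is **local** if it has the form

$$P\{x_A\mid x_B,x_{\partial\tau}\},\qquad A\cup B\text{ a clique in a group }\tau.$$

For the grouping into single nodes, the local assessments are just the tables. For the grouping of Andersson, Madigan and Perlman, they include every table of every equivalent graph.

## 4. TRANSFORMATIONS

We use two transformations, one of the graph and one of the query. A *reorientation* changes the directions of arcs within groups, keeping the graph acyclic and the partition a grouping.

**Proposition. Reorientation.**

(a) Every reorientation is equivalent to $G$.

(b) Every local assessment is direct in some reorientation.

(c) One can find, in polynomial time, a reorientation whose set $W(J\cup K)$ is contained in the corresponding set of every other reorientation.

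*Proof:*
(a) If $a\to i\leftarrow b$ with $a$ and $b$ nonadjacent, the two properties of a grouping force both $a$ and $b$ to lie outside the group of $i$. Such configurations are therefore the same in all reorientations.

(b) By property 2, the undirected graph on a group is chordal. Call a node *simplicial* if its neighbors form a clique. A chordal graph is either complete or has two nonadjacent simplicial nodes (Dirac [1961]). We can therefore delete simplicial nodes from $\tau$, one at a time, until only the clique $A\cup B$ remains.

Order $\tau$ with $A\cup B$ first, followed by the deleted nodes in reverse order of deletion. This defines a reorientation. The smallest ancestral set containing $A\cup B\cup\partial\tau$ is now $A\cup B\cup W(\partial\tau)$. The families in that set which meet $A$ lie in $A\cup B\cup\partial\tau$, so the assessment is direct.

(c) Start with $H=N$. As long as possible, delete from $H$ a node outside $J\cup K$ such that

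- it has no direct successor in $H$ outside its own group, and
- its neighbors in $H$ within its own group form a clique.

In each group, put the surviving nodes first, in their original order, followed by the deleted nodes in reverse order of deletion. This is a reorientation in which the final set $H$ is ancestral, so its set $W(J\cup K)$ lies in $H$.

Now take any reorientation. A node of $H$ with no direct successor in $H$ satisfies both deletion conditions, so it must be in $J\cup K$. Hence every node of $H$ has a directed path to $J\cup K$. □

We call the graph in (c) *reduced* for the query. The deletion of simplicial nodes is familiar from the collapsing of contingency tables (Madigan and Mosurski [1990]).

The second transformation enlarges the query from $J$ to all of $R(J,K)$. It might seem that summing over $R(J,K)\setminus J$ could erase whatever the assessments leave undetermined. The next theorem rules this out. Its proof uses additive secret sharing, as in Ito, Saito and Nishizeki [1987].

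**Theorem. Enlarging the Query.**
Let $W=W(J\cup K)$ and $R=R(J,K)$ be computed in $G$. Suppose that each assessment $P\{x_{A_j}\mid x_{B_j}\}$ is direct in a graph $G_j$ equivalent to $G$, and that every node of $W$ has a directed path to $J\cup K$ in every $G_j$. Then the following are equivalent.

(a) The list determines $P\{x_J\mid x_K\}$.

(b) The list determines $P\{x_R\mid x_K\}$.

(c) Whenever models $P$ and $Q$ agree on the list, $Q\{x_W\}/P\{x_W\}$ does not depend on $x_R$.

*Proof:*
The Ratio Test shows that (b) and (c) are equivalent, and (b) implies (a) by summation.

Suppose (c) fails for models $p$ and $q$. Call their variables $y_i$, and label the values of each by elements of $\mathbb Z_n$, for a large enough $n$. We form new variables $x_i$ by appending components in $\mathbb Z_n$ to the $y_i$, using the same rules in both models.

Each new component at a node $i$ will have a positive conditional distribution given components already present in the family of $i$, in some graph equivalent to $G$. In that graph, this step only multiplies the table of $i$ by the new conditional distribution. The result is again a model on $G$, so different steps may use different equivalent graphs.

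Below, "uniform" components are drawn independently. Every computed or copied component has independent noise added to it. The noise is zero with probability $1-\varepsilon$ and is otherwise uniform.

Let $S_j$ be the set $W(A_j\cup B_j)$ computed in $G_j$. For each $v\in W$, do the following.

1. For each $j$ with $v\notin S_j$, append a uniform component $s_{v,j}$ at $v$. Then append $s_{v,0}=y_v-\sum_j s_{v,j}$ at $v$. Call all of these the *shares* of $v$.
2. Copy each $s_{v,j}$, $j\ne0$, from node to node along a directed path of $G_j$ from $v$ to $J\cup K$.
3. If $v\notin R$, copy $s_{v,0}$ along a directed path of $G$ to $J\cup K$.
4. If $v\in R$, choose a chain of links $v=u_0,u_1,\dots,u_t\in J$ that avoids $K$. Write $b_0=s_{v,0}$. For $h=1,\dots,t$, append a uniform component $b_h$ at $u_h$. At a node of $W$ whose family contains $u_{h-1}$ and $u_h$, append $d_h=b_{h-1}-b_h$. Copy $d_h$ along a directed path of $G$ to $J\cup K$.

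Let $Z_v$ be the collection of components created for $v$. Given $y_N$, the $Z_v$ are independent, and the law of $Z_v$ depends only on $y_v$. If any one share of $v$ is omitted, the others are jointly uniform, whatever the value of $y_v$. Call the enlarged distributions $P$ and $Q$. For $\varepsilon>0$ they are models on $G$.

*The models agree on the list.* Fix $j$, and let $v\in W\setminus S_j$. Since $S_j$ is ancestral in $G_j$, the share $s_{v,j}$ and all its copies lie outside $S_j$. The part of $Z_v$ inside $S_j$ is generated from the other shares and independent randomness, so its law does not depend on $y_v$.

It follows that the law of all appended components in $S_j$, given $y_N$, depends only on $y_{S_j}$. This law is the same in both models, so

$$\frac{Q\{x_{S_j}\}}{P\{x_{S_j}\}}=\frac{q\{y_{S_j}\}}{p\{y_{S_j}\}}.$$

By the Ratio Test in $G_j$, the right side is free of $y_{A_j}$. The same test then shows that $P$ and $Q$ agree on assessment $j$.

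*The models disagree on the query.* First take $\varepsilon=0$. Every share can be recovered from $x_{J\cup K}$, using $s_{v,0}=d_1+\dots+d_t+b_t$ when $v\in R$. Thus $x_{J\cup K}$ determines $y_W$. Its law given $y_N$ depends only on $y_W$ and is the same in both models. At each value of positive probability, therefore,

$$\frac{Q\{x_J,x_K\}}{P\{x_J,x_K\}}=\frac{q\{y_W\}}{p\{y_W\}}.\tag{2}$$

For $v\in R$, the nodes of $K$ hold only values of the $s_{v,j}$ with $j\ne0$ and of the $d_h$. These are jointly uniform, whatever the value of $y_v$. Hence the law of $x_K$ given $y_W$ depends only on $y_{W\setminus R}$.

Choose $y_W$ and $y'_W$ that differ only on $R$ and give different values of $q/p$. A value of $x_K$ that is possible under one is possible under the other. Extend such a value to $(x_J,x_K)$ and $(x'_J,x_K)$, possible under $y_W$ and $y'_W$ respectively. By (2),

$$Q\{x_J,x_K\}\,P\{x'_J,x_K\}\ne Q\{x'_J,x_K\}\,P\{x_J,x_K\}.$$

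Both sides are continuous in $\varepsilon$, so the inequality persists for small $\varepsilon>0$. It implies that $P$ and $Q$ disagree on the query, and (a) fails. □

## 5. SOLUTION PROCEDURES

Consider first a list of direct assessments $P\{x_{A_j}\mid x_{B_j}\}$, and put $S_j=W(A_j\cup B_j)$. Write $\mathbf 1_T$ for the indicator vector of a set $T$.

Visit the nodes with successors before predecessors. At node $a$, let $V_a\subseteq\mathbb Q^{D(a)}$ be the linear span of

- the vectors $\mathbf 1_{S_j\cap D(a)}$, for the assessments with $a\in A_j$, and
- the vectors $\mathbf 1_{\{k\}}$, for the direct successors $k$ of $a$ already declared settled.

Declare $a$ **settled** if $\mathbf 1_{\{a\}}\in V_a$. This takes one Gaussian elimination per node.

**Proposition. Combining Direct Assessments.**
The list determines the table of every settled node. If $S$ is ancestral, $a\in S$, and $\mathbf 1_{S\cap D(a)}\in V_a$, then the list determines $P\{x_a\mid x_{S\setminus\{a\}}\}$.

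*Proof:*
Let $\propto$ denote equality up to a factor free of $x_a$. For $a\in A_j$, the Ratio Test gives
$$P\{x_{A_j}\mid x_{B_j}\}\propto\prod_{i\in S_j\cap D(a)}\pi_i.$$
Suppose $\mathbf 1_T$ is a combination of the spanning vectors of $V_a$, with coefficients $\gamma_j$ for the assessments and $\delta_k$ for the settled successors. Then

$$\prod_{i\in T}\pi_i\ \propto\ \prod_jP\{x_{A_j}\mid x_{B_j}\}^{\gamma_j}\prod_k\pi_k^{\delta_k}.\tag{3}$$

By induction, the right side is known. Normalizing over $x_a$ gives $\pi_a$ when $T=\{a\}$, and gives $P\{x_a\mid x_{S\setminus\{a\}}\}$ when $T=S\cap D(a)$. □

If these conditionals are known for $S=W(J\cup K)$ and all $a\in R=R(J,K)$, we can compare the probabilities of any two values of $x_R$ by changing one coordinate at a time, as in Brook [1964]. Normalization and summation then give the query.

Now consider a list of local assessments. Each group $\tau$ is processed separately. For its assessments $P\{x_{A_j}\mid x_{B_j},x_{\partial\tau}\}$, put $T_j=A_j\cup B_j$, and start with $M_j=B_j$.

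> Form a directed graph on the assessments, with an arc $j\to k$ whenever $M_j\subseteq T_k$. Replace each $M_j$ by the intersection of the sets $M_k$ in its strongly connected component. Repeat until nothing changes.

The sets only shrink, so this takes polynomial time. Using the final sets, define the **core** of a clique $S\subseteq\tau$ by

$$m(S)=\begin{cases}M_j&\text{if }M_j\subseteq S\subseteq T_j\text{ for some }j,\\ S&\text{if there is no such }j.\end{cases}$$

If both $j$ and $k$ qualify, then $j\to k\to j$, so $M_j=M_k$. The core is therefore well defined. Note that $m(S)\subseteq S$ and $m(T_j)=m(B_j)$.

For two models $P$ and $Q$ and a set $S\subseteq\tau$, write

$$L_S=\log\frac{Q\{x_S\mid x_{\partial\tau}\}}{P\{x_S\mid x_{\partial\tau}\}}.$$

The models agree on assessment $j$ exactly when $L_{T_j}=L_{B_j}$.

**Proposition. Combining Local Assessments.**
If $P$ and $Q$ agree on the list, then $L_S=L_{m(S)}$ for every clique $S$ of every group.

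*Proof:*
Fix $x_{\partial\tau}$, take expectations under $P$ given that value, and put $g_S=e^{L_S}$. For $U\subseteq S$ we have $g_U=E[g_S\mid x_U]$. Consequently

$$E[g_S^2]-E[g_U^2]=E[(g_S-g_U)^2]\ge0.\tag{4}$$

By positivity, equality holds only if $g_S=g_U$ everywhere.

We claim that $g_{T_j}=g_{M_j}$ throughout the procedure. This holds at the start. If it holds before a round, then each arc $j\to k$ gives

$$E[g_{T_j}^2]=E[g_{M_j}^2]\le E[g_{T_k}^2].$$

Within a strongly connected component, these inequalities must be equalities. By (4), all the functions $g_{T_j}$ and $g_{M_j}$ of the component are one function $g$.

Let $M$ be the intersection of the component's sets $M_j$. Changing a coordinate outside $M$ leaves $g$ unchanged, because that coordinate is outside some $M_j$. Thus $g$ depends only on $x_M$, and $g=E[g\mid x_M]=g_M$. This proves the claim.

Finally, if $M_j\subseteq S\subseteq T_j$, then $g_S=E[g_{T_j}\mid x_S]=E[g_{M_j}\mid x_S]=g_{M_j}$. □

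The contraction leaves no cycles, in the following sense.

**Proposition. Ordering the Cores.**
The distinct cores of a group can be listed as $U_0=\emptyset,U_1,\dots,U_r$ so that, for every clique $S$, the last core contained in $S$ is $m(S)$.

*Proof:*
For distinct cores, write $U\prec U'$ if $U$ is contained in a clique whose core is $U'$. The empty set precedes every other core. It suffices to show that $\prec$ has no cycle, since any list respecting $\prec$ then has the required property.

Call a core *assessed* if it is one of the final sets $M_j$, and *plain* otherwise. Suppose $U\prec U'$. If $U'$ is plain, it is the core of no clique but itself, so $U\subsetneq U'$. If $U'$ is assessed, then $U\subseteq T_k$ for some $k$ with $M_k=U'$.

A cycle of distinct cores must therefore contain an assessed core. Follow the cycle from an assessed core $M_j$ to the next assessed core. The intervening sets increase, so they and $M_j$ all lie in some $T_k$, where $M_k$ is that next core. In particular $j\to k$.

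Going around the cycle in this way gives a closed walk among the assessments. Since the procedure has stopped, their sets $M_j$ are equal. The cycle thus has exactly one assessed core $M_k$, and its other members lie between $M_k$ and $T_k$. They have core $M_k$, which contradicts their being plain. □

Numerical answers for a local list can be found by linear programming. Take the numbers $P\{x_{\Gamma(i)}\mid x_{\partial\tau}\}$ as unknowns. Normalization, agreement on overlaps, and the assessed conditionals are all linear equations in them. Maximizing the smallest unknown finds a positive solution whenever the assessments come from a model. By the Clique Distributions proposition, that solution gives a model agreeing with the list. Ordinary inference in this model answers every determined query.

## 6. INFORMATION REQUIRED

We can now give the exact conditions. Neither refers to the sample spaces or to the assessed numbers.

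**Theorem. Sufficient Information from Direct Assessments.**
For any acyclic graph, a list of direct assessments determines $P\{x_J\mid x_K\}$ if and only if

$$\mathbf 1_{D(a)\cap W(J\cup K)}\in V_a\qquad\text{for every }a\in R(J,K).\tag{5}$$

The condition can be checked in time polynomial in the numbers of nodes and assessments.

*Proof:*
Write $W=W(J\cup K)$ and $R=R(J,K)$. The theorem on Enlarging the Query applies with every $G_j=G$. The time bound follows from Gaussian elimination.

Suppose (5) holds, and let $P$ and $Q$ agree on the list. By the proposition on Combining Direct Assessments, they agree on $P\{x_a\mid x_{W\setminus\{a\}}\}$ for each $a\in R$. Their ratio on $W$ is then free of each such $x_a$, so the query is determined.

Suppose instead that (5) fails at $b\in R$. Choose the following vectors, extending each by zero to all of $N$:

- a vector $c^*$ orthogonal to $V_b$, with $\sum_{k\in W}c^*_k\ne0$;
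- for each unsettled node $a$, a vector $c^a$ orthogonal to $V_a$, with $c^a_a=1$.

All these vectors vanish at settled nodes, because $\mathbf 1_{\{k\}}\in V_a$ whenever $k\in D(a)$ is settled.

Let each variable $x_a$ consist of a sign $s_a\in\{-1,1\}$, and give $x_b$ a second sign $s_*$. Define

$$\ell_k=c^*_k\,s_*+\sum_{a\text{ unsettled}}t_a\,c^a_k\,s_a.$$

This is a function of $x_{F(k)}$, and it is zero when $k$ is settled. Choose the constants $t_k$, predecessors first, so that

$$t_k>|c^*_k|+\sum_{a\in C(k),\ a\text{ unsettled}}t_a|c^a_k|.$$

For unsettled $k$, the function $\ell_k$ then has the sign of $s_k$. For each $x_{C(k)}$, therefore, $e^{\ell_k}$ takes values both above and below one as $x_k$ varies. Hence there is a positive table $\pi_k$ with

$$\sum_{x_k}\pi_k(x_k\mid x_{C(k)})\,e^{\ell_k}=1.$$

For settled $k$, take any positive table. Let $P$ have tables $\pi_k$ and let $Q$ have tables $\pi_ke^{\ell_k}$.

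On an ancestral set $S$, the logarithm of $Q/P$ is $\sum_{k\in S}\ell_k$. For $S=S_j$, orthogonality makes the coefficient of every sign held in $A_j$ vanish. By the Ratio Test, the models agree on the list. For $S=W$, the coefficient of $s_*$ is nonzero, so the ratio depends on $x_R$. By the theorem on Enlarging the Query, the query is not determined. □

Suppose the list consists of tables. Then a node is settled exactly when its table is listed, and $V_a$ is spanned by the unit vectors of the listed tables in $D(a)$. By (1), condition (5) says that every table in $N_\pi(J,K)$ is listed. This recovers Shachter's condition.

For an example outside that case, let a disease $a$ have three symptoms $1,2,3$, with arcs from $a$ to each and no others. Suppose we know $P\{x_a\}$ and the probability of the disease given each pair of symptoms. None of the three symptom tables is determined, yet (3) gives

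$$P\{x_a\mid x_1,x_2,x_3\}\propto\left(\frac{P\{x_a\mid x_1,x_2\}\,P\{x_a\mid x_1,x_3\}\,P\{x_a\mid x_2,x_3\}}{P\{x_a\}}\right)^{1/2}.$$

Without $P\{x_a\}$, condition (5) fails, so no generally valid formula exists.

When a query is not determined, the theorem also shows which further variables could be conditioned on to make it so.

**Corollary. Least Additional Conditioning.**
For a direct list, let $W=W(J\cup K)$ and $X=\{a\in W:\mathbf 1_{D(a)\cap W}\notin V_a\}$. If $K\subseteq K'\subseteq W\setminus J$, then $P\{x_J\mid x_{K'}\}$ is determined if and only if every chain of links from $J$ to $X$ contains a node of $K'$. When $J\cap X=\emptyset$, a smallest such $K'$ can be found by a minimum vertex cut computation.

*Proof:*
Since $W(J\cup K')=W$, the links and the set $X$ do not depend on $K'$. Condition (5) says that $R(J,K')$ is disjoint from $X$. □

We turn to local assessments. First replace $G$ by its reduced reorientation for the query. This changes neither the models nor the cores. For each nonempty core $U$, define

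$$\lambda(U)=\#\{i\in W(J\cup K):m(\Gamma(i))=U\}-\#\{i\in W(J\cup K):m(\Gamma(i)\setminus\{i\})=U\}.$$

**Theorem. Sufficient Information from Local Assessments.**
Let $G$ be any acyclic graph with a grouping, reduced for the query. A list of local assessments determines $P\{x_J\mid x_K\}$ if and only if, for every group $\tau$ and every nonempty core $U\subseteq\tau$,

$$(U\cup\partial\tau)\cap R(J,K)\ne\emptyset\quad\Longrightarrow\quad\lambda(U)=0.\tag{6}$$

The condition can be checked in time polynomial in the numbers of nodes and assessments.

*Proof:*
At most $2|N|$ cores enter the counts, which gives the time bound. Write $W$ and $R$ as before. By the Reorientation proposition, the theorem on Enlarging the Query applies.

For $i\in\tau$, the table $\pi_i$ is the ratio of the distributions of $x_{\Gamma(i)}$ and $x_{\Gamma(i)\setminus\{i\}}$ given $x_{\partial\tau}$. If $P$ and $Q$ agree on the list, the proposition on Combining Local Assessments therefore gives

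$$\log\frac{Q\{x_W\}}{P\{x_W\}}=\sum_{i\in W}\left(L_{\Gamma(i)}-L_{\Gamma(i)\setminus\{i\}}\right)=\sum_{U\ne\emptyset}\lambda(U)L_U.\tag{7}$$

For $U\subseteq\tau$, the function $L_U$ depends only on $x_{U\cup\partial\tau}$. If (6) holds, then (7) is free of $x_R$, and the query is determined.

Suppose (6) fails in a group $\tau$. List its cores $U_0,\dots,U_r$ as in the proposition on Ordering the Cores. We construct two distributions $p_\theta$ on the group, indexed by $\theta=\pm1$.

Generate a Markov chain of signs

$$\theta\to w_r\to w_{r-1}\to\dots\to w_1,$$

in which each sign equals the preceding one with probability $3/4$. Independently for each $h\ge1$, give every node $v\in U_h$ a sign $s_{v,h}$, uniformly subject to

$$\prod_{v\in U_h}s_{v,h}=w_h.$$

The variable $x_v$ consists of the signs given to $v$ and one further independent fair sign. Every configuration has positive probability.

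The variables of a clique $S$ reveal $w_h$ when $U_h\subseteq S$. Otherwise, their signs with index $h$ are independent fair signs. Thus $p_\theta(x_S)$ is a constant times the probability of the revealed $w_h$.

If $m(S)=\emptyset$, no $w_h$ is revealed, and $p_\theta(x_S)$ does not depend on $\theta$. If $m(S)=U_h$ with $h\ge1$, then $w_h$ is the revealed sign nearest to $\theta$ in the chain. The law of the other revealed signs given $w_h$ does not depend on $\theta$. Hence

$$\frac{p_\theta(x_S)}{p_{-\theta}(x_S)}=\frac{1+\rho_h\theta w_h}{1-\rho_h\theta w_h}=e^{\alpha_h\theta w_h},\tag{8}$$

where $\rho_h=2^{-(r+1-h)}$ and $\alpha_h=\log\frac{1+\rho_h}{1-\rho_h}>0$.

Let the variables outside $\tau$ be independent fair signs in both models. Put $\sigma=\prod_{u\in\partial\tau}x_u$, with the empty product equal to one. By the Clique Distributions proposition, we can choose the tables in $\tau$ so that its cliques, given $x_{\partial\tau}$, have the marginals of $p_{-\sigma}$ under $P$ and those of $p_\sigma$ under $Q$.

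By (8), $L_S=\alpha_h\sigma w_h$ when $m(S)=U_h\ne\emptyset$, and $L_S=0$ when $m(S)=\emptyset$. Since $m(T_j)=m(B_j)$, the models agree on the assessments in $\tau$. They have the same tables in all other groups, so they agree on the whole list.

Expression (7) now equals

$$\sum_{h=1}^r\lambda(U_h)\,\alpha_h\prod_{u\in\partial\tau}x_u\prod_{v\in U_h}s_{v,h}.$$

Distinct monomials in signs are linearly independent. The monomial for $h$ contains a sign from every node of $U_h\cup\partial\tau$. Since (6) fails, a monomial involving $x_R$ has a nonzero coefficient, so the sum depends on $x_R$. By the theorem on Enlarging the Query, the query is not determined. □

**Corollary. Inference without Independence Assumptions.**
Let $P\{x_{A_j}\mid x_{B_j}\}$ be any list of conditional or marginal distributions. Compute the final sets $M_j$ by the contraction procedure, with all variables in one group. Among positive distributions, the list determines $P\{x_J\mid x_K\}$ if and only if

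$$J\cup K\subseteq A_j\cup B_j\quad\text{and}\quad M_j\subseteq K\qquad\text{for some }j.$$

In particular, it determines the joint distribution if and only if some assessment mentions every variable and has $M_j=\emptyset$.

*Proof:*
Take a complete graph as one group. Every positive distribution is a model, and every assessment is local. In the reduced graph, $W(J\cup K)=J\cup K$ and $R(J,K)=J$. The counts defining $\lambda$ telescope, leaving only $m(J\cup K)$, with coefficient one if it is nonempty. Thus (6) says that $m(J\cup K)\subseteq K$. Since $J$ is nonempty, this is the stated condition. □

For example, consider

$$P\{x_1\mid x_2,x_3\},\qquad P\{x_2\mid x_1,x_3\},\qquad P\{x_3\mid x_4\},\qquad P\{x_4\mid x_1\}.$$

The first round reduces the first two conditioning sets to $\{3\}$. This puts all four assessments in one component, and the second round makes every $M_j$ empty. The list therefore determines $P\{x_1,x_2,x_3\}$, $P\{x_3,x_4\}$ and $P\{x_1,x_4\}$, although it contains no marginal distribution. It does not determine $P\{x_2\mid x_4\}$.

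## 7. CONCLUSIONS

The graph alone decides whether the available information suffices, even when the assessments run against the arcs or form cycles. For direct assessments the test is one of linear dependence at each node. For local assessments it is a count of cores. Both tests take polynomial time, both contain the condition $N_\pi(J,K)$ as a special case, and both come with a method for computing the answer.

The results have three limits. First, positivity is essential: if two variables are always equal, their two conditional distributions do not fix their common marginal. Second, a failed test means that the information is insufficient for some sample spaces and some numerical assessments. Particular numbers may still happen to determine the answer. Third, the two tests apply to their respective classes separately. For a list that mixes them, the theorem on Enlarging the Query still applies in the reduced graph, but we have not obtained a complete test.
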